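\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[Controllability of a chemotaxis-consumption model]{Global approximate controllability of the cell density and the critical cost exponent in a chemotaxis-consumption model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the chemotaxis-consumption model
$$\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv+f\,v\,1_{\Omega_c},$$
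with $s\ge1$, in a smooth bounded domain $\Omega\subset\R^N$, $N\ge2$, with Neumann conditions and positive initial data in $C\times C^1$. The only control is the rate $f$, acting in an arbitrary subdomain $\Omega_c$. We prove that, in any time $T\ge T_0(\Omega,\Omega_c)$, the cell density $u$ can be brought arbitrarily close in $L^p$, $p<\infty$, to any density of the same mass. The final value of $v$ is left free. If $q<(N+2)/2$, the $L^q$-norm of the control can be taken exponentially small in $T$, uniformly in the initial data, the target and the accuracy, and targets vanishing outside $\Omega_c$ can be approached in any time at arbitrarily small cost. For $N\ge3$, both statements on the cost fail for every $q\ge(N+2)/2$. As a consequence, in three dimensions, the final-state optimal control problem with a target in $\Omega_c$ and an $L^q$ cost, $q<5/2$, has no solution unless the target is reached without control. This includes the quadratic cost.
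\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^N$ be a bounded domain with boundary $\Gamma$, let $T>0$ and put $Q=(0,T)\times\Omega$. A population of cells with density $u$, which is attracted by a chemical with concentration $v$ and feeds on it, is described by
\begin{equation}\label{free}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_t v-\Delta v=-u^sv\quad\hbox{in }Q,
\end{equation}
where $s\ge1$. Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GV} act on this model through a reaction rate $f$ located in a subdomain $\Omega_c$. With $\partial_\eta$ denoting the outer normal derivative, their controlled problem is
\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_t u-\Delta u=-\nabla\cdot(u\nabla v),\quad \partial_t v-\Delta v=-u^sv+fv1_{\Omega_c}\quad\hbox{in }Q,\\[4pt]
\partial_\eta u|_\Gamma=\partial_\eta v|_\Gamma=0,\quad u(0)=u^0,\quad v(0)=v^0.
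\end{array}\right.
\end{equation}
The control does not enter the cell equation, and it cannot make $v$ negative. We ask which distributions of cells it can produce, and at what price.

We first recall what is known for \eqref{free}. In three dimensions, global weak solutions were constructed in \cite{TW} for $s=1$ in convex domains, and in \cite{VG} for all $s\ge1$. For $s=1$, Shi, Wang and Yang \cite{SWY} recently proved that smooth data of any size give global classical solutions in every dimension.

Optimal control problems for \eqref{P} in three dimensions are studied in \cite{GV} for weak solutions and in \cite{GVstrong} for strong ones. In \cite{GV} an optimal control is shown to exist in every ball of $L^q$, $q>5/2$. The restriction on $q$ is used there to bound $v$, and it leaves out the usual quadratic cost. The same exponent appears in recent work on chemo-repulsion \cite{GMRV}. These papers do not determine whether $5/2$ belongs to the method or to the problem, nor how close to a given target one can get.

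On the side of controllability, the results for Keller--Segel models in \cite{GZ,CG1}, and for a chemotaxis-fluid model in \cite{CG2}, are local: the initial state must be close to the target trajectory. Tao and Yang \cite{TY} obtain small-time global boundary controllability under nonnegativity constraints for chemotaxis-fluid systems, where a controlled fluid is available. For the linear Fokker--Planck equation, controllability is proved in \cite{EKKB} when the drift can be chosen in the whole domain, and local controllability in \cite{DL} when it can be chosen in a subdomain. Bilinear controls for scalar parabolic equations are treated in \cite{Kh}, and their link with nonnegative additive controls in \cite{FK}. Positivity constraints are known to create a waiting time, even for the heat equation \cite{LTZ,PZ}.

In this paper we show that the cell density in \eqref{P} is globally approximately controllable in a time that depends only on the geometry. The targets need not be close to any uncontrolled trajectory. We also show that the $L^q$ cost of this operation changes completely at $q=(N+2)/2$, which is the exponent of \cite{GV} when $N=3$. To our knowledge, neither fact was known for a chemotaxis system with a single localized bilinear control.

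\subsection{Main results}

We assume throughout that $N\ge2$, that $s\ge1$, that $\Omega$ is bounded, connected and of class $C^\infty$, and that $\Omega_c\subset\Omega$ is open, connected and nonempty. The initial data satisfy
\begin{equation}\label{data}
(u^0,v^0)\in X:=C(\Ob)\times\{v\in C^1(\Ob):\partial_\eta v|_\Gamma=0\},\qquad u^0,v^0>0\ \hbox{ in }\Ob .
\end{equation}
We write
$$m=\int_\Omega u^0,\qquad q_*=\frac{N+2}2,\qquad Q_c=(0,T)\times\Omega_c,$$
and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Controls are extended by zero outside $Q_c$. The first positive Neumann eigenvalue of $-\Delta$ is $\lambda_1$.

\begin{definition}[\bf Regular solution]
Given $f\in L^\infty(Q_c)$, a regular solution of \eqref{P} is a pair $(u,v)\in C([0,T];X)$ satisfying the Duhamel formulas of both equations for the Neumann heat semigroup.
\end{definition}

Regular solutions are unique and positive, and they conserve the mass $m$. If $f\in C_c^\infty(Q_c)$, they are smooth for $t>0$.

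\begin{theorem}[\bf Global approximate controllability]\label{T1}
There are $T_0,C_0>0$, depending only on $\Omega$ and $\Omega_c$, with the following property. Let $1\le q<q_*$, $1\le p<\infty$ and $\eps>0$. Let $u_d\in L^p(\Omega)$ be nonnegative with $\int_\Omega u_d=m$. In each of the two cases below there is $f\in C_c^\infty(Q_c)$ such that \eqref{P} has a regular solution with
$$\|u(T)-u_d\|_p<\eps .$$
\begin{enumerate}[\rm(a)]
\item $T\ge T_0$. In this case $f$ can be chosen with $\|f\|_{L^q(Q)}\le C_0e^{-\lambda_1T}$.
\item $T>0$ is arbitrary and $u_d=0$ a.e.\ outside $\Omega_c$. In this case $f$ can be chosen with $\|f\|_{L^q(Q)}<\eps$.
\end{enumerate}
\end{theorem}

The bounds on the cost come from the next result. It says that below $q_*$ only the removal of chemical has to be paid for.

\begin{theorem}[\bf Injection is free]\label{T2}
Let $1\le q<q_*$, and let $p,a\in[1,\infty)$ with $1/a+1/q>1$. Let $(\bar u,\bar v)$ be a regular solution of \eqref{P} with control $\bar f\in L^\infty(Q_c)$. Then there are $f_j\in C_c^\infty(Q_c)$, with regular solutions $(u_j,v_j)$, such that
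\begin{gather*}
f_j\to\min\{\bar f,0\}\ \hbox{ in }L^q(Q),\qquad (u_j,v_j)(T)\to(\bar u,\bar v)(T)\ \hbox{ in }X,\\
u_j\to\bar u\ \hbox{ in }C([0,T];L^p(\Omega)),\qquad v_j\to\bar v\ \hbox{ in }L^a(Q).
\end{gather*}
If $\bar f\ge0$, one can take $f_j\ge0$.
\end{theorem}

To state that $q_*$ is sharp, let $F_1(u)=u\ln u-u+1$, and $F_s(u)=u^s/(s-1)$ for $s>1$.

\begin{theorem}[\bf The exponent is critical]\label{T3}
Let $N\ge3$, $q\ge q_*$, $M,T>0$ and $1\le r<\infty$. There is a constant $C$, depending also on the initial data, such that every regular solution with $\|f\|_{L^q(Q)}\le M$ satisfies
$$\|v(t)\|_r+\int_\Omega F_s(u(t))\le C,\qquad 0\le t\le T.$$
Consequently, the bounds on the cost in Theorem \ref{T1}{\rm(a)} and {\rm(b)} are false for $q\ge q_*$.
\end{theorem}

For $N=3$ and $q>5/2$, this estimate is essentially contained in \cite{GV}. What is added here is the endpoint, where $v$ has no $L^\infty$ bound, and the higher dimensions.

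We turn to optimal control. The admissible set $S_{ad}$ may be any set of triples $(u,v,f)$ that solve the equations in \eqref{P} in the sense of distributions and on which the cost is defined. We only require that, for some $M>0$, it contain all regular solutions with $\|f\|_{L^q(Q)}\le M$.

\begin{corollary}[\bf Nonexistence of optimal controls]\label{C1}
Let $1\le q<q_*$, $1\le p<\infty$ and $\gamma_u,\gamma_v,\gamma_f>0$.
\begin{enumerate}[\rm(i)]
\item If $u_d$ is as in Theorem \ref{T1}{\rm(b)}, the infimum over $S_{ad}$ of
$$\gamma_u\|u(T)-u_d\|_p^p+\gamma_f\|f\|_{L^q(Q)}^q$$
is zero. It is attained only if an uncontrolled solution in $S_{ad}$ has $u(T)=u_d$.
\item Let $1\le a<\infty$ with $1/a+1/q>1$. If $(u_d,v_d)$ is a regular solution of \eqref{P} with a control $\bar f\ge0$, $\bar f\ne0$, the infimum over $S_{ad}$ of
$$\gamma_u\|u-u_d\|_{L^p(Q)}^p+\gamma_v\|v-v_d\|_{L^a(Q)}^a+\gamma_f\|f\|_{L^q(Q)}^q$$
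is zero and is not attained.
\end{enumerate}
\end{corollary}

By Lemma \ref{Lstab} below, targets as in (ii) exist whenever the uncontrolled solution is regular on $[0,T]$. This is so for constant data, for small $T$, and always when $s=1$ by \cite{SWY}. The last corollary shows that the regularity theorem of \cite{SWY} does not survive small controls below the critical exponent.

\begin{corollary}[\bf Blow-up under small controls]\label{C2}
Let $1\le q<q_*$ and $T,\eps>0$. There is a control $f$, smooth on $[0,T)\times\Ob$ and with $\|f\|_{L^q(Q)}<\eps$, whose solution is classical on $(0,T)$ and has the following property. Every nonnegative measure of mass $m$ on $\overline{\Omega_c}$, including every Dirac mass, is the weak$^*$ limit of $u(t_j)$ for some $t_j\uparrow T$.
\end{corollary}

\begin{remark}
Theorem \ref{T1} does not prescribe $v(T)$, which is very large in our construction, and it gives no bound on $f$ in $L^\infty$. We do not know whether the time $T_0$ in (a) is necessary. The functional of \cite{GV} is that of Corollary \ref{C1}(ii) with $N=3$, $p=5s/3$ and $a=2$. For that particular functional we therefore obtain nonexistence when $q<2$, and the range $2\le q\le5/2$ is not decided here.
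\end{remark}

We now describe the proofs. A rate of size about $r^{-2}$ on a parabolic cylinder of radius $r$ costs about $r^{N+2-2q}$, so point injections are cheap when $q<q_*$. Many of them add up to a distributed source, in the way that many small holes produce the extra term of Cioranescu and Murat \cite{CM}. The difficulty is that each injection creates a high peak of $v$, which attracts the cells that consume it. We overcome this by surrounding each peak with $2N$ smaller and earlier peaks that draw the cells away. Each of these is protected in the same manner, and after finitely many generations the peaks are so cheap that they need no protection.

For Theorem \ref{T1} it then suffices to keep the negative part of $f$ small. As in Coron's return method \cite{Co}, we pass through a very large trajectory. A fast wave of chemical first gathers the population in $\Omega_c$. While the cells are trapped there, $v$ solves the linear heat equation elsewhere, up to a tiny error, and we give it a suitable profile. The cells are rearranged inside the trap and then released, and they follow $\nabla v$ to the target before they have time to consume it.

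Section \ref{S2} collects the tools we use. Theorem \ref{T2} is proved in Section \ref{S3} and Theorem \ref{T1} in Section \ref{S4}. Section \ref{S5} contains the proofs of Theorem \ref{T3} and of the corollaries.

\section{Preliminary results}\label{S2}

We use the standard local and global $L^p$ and Schauder estimates for the Neumann heat equation \cite{LSU,Lu}. The semigroup $e^{t\Delta}$ is strongly continuous on both factors of $X$. For $t\le T$ it is bounded on $C^{1/2}(\Ob)$ and on $W^{1,p}(\Omega)$, $2\le p<\infty$. Its kernel $G$ is symmetric and satisfies, for $t\le T$,
\begin{equation}\label{gauss}
G(t,x,y)+\sqrt t\,|\nabla_xG(t,x,y)|\le Ct^{-N/2}e^{-|x-y|^2/(Ct)},
\end{equation}
see for instance \cite[Lemma 2.2]{SWY}. Hence, for $1\le p\le r\le\infty$,
\begin{equation}\label{smooth}
\|\nabla e^{t\Delta}h\|_r,\ \|e^{t\Delta}\nabla\cdot h\|_r\le Ct^{-\frac12-\frac N2(\frac1p-\frac1r)}\|h\|_p .
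\end{equation}

\begin{lemma}\label{Llin}
Let $u\ge0$ be a bounded solution of $\partial_tu-\Delta u=-\nabla\cdot(ub)$ on $[0,t_*]\subset[0,T]$, with zero flux on $\Gamma$. Suppose that $|b|\le B$ with $B\ge1$. Then
\begin{gather*}
\|u(t)\|_\infty\le C\big(\|u(0)\|_\infty+B^N\|u(0)\|_1\big),\\
\|u(t)\|_{C^{1/2}}\le C\big(\|u(0)\|_{C^{1/2}}+B\sup u\big).
\end{gather*}
Moreover, $\|u(t)\|_\infty\le2\|u(0)\|_\infty$ for $t\le cB^{-2}$. The constants depend only on $\Omega$ and $T$.
\end{lemma}

\begin{proof}
On an interval of length at most $\theta=cB^{-2}$, the Duhamel integral is at most $C\sqrt\theta B\sup u\le\frac12\sup u$ if $c$ is small. The free term is at most $\|u(0)\|_\infty$ if the interval starts at $0$, and at most $C\theta^{-N/2}\|u(0)\|_1$ if it has length $\theta$. This gives the two $L^\infty$ bounds. The H\"older bound follows from $\|e^{t\Delta}\nabla\cdot h\|_{C^{1/2}}\le Ct^{-3/4}\|h\|_\infty$, a consequence of \eqref{smooth} and interpolation.
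\end{proof}

Both of our constructions depend on a parameter $k\to\infty$, and constants $c,C$ never depend on $k$. We call a quantity \emph{moderate} if it is $O(e^{nk})$ for some $n$, and \emph{negligible} if it is $O(e^{-nk})$ for every $n$. On a bounded Lipschitz set $O$ one has
\begin{equation}\label{interp}
\|h\|_{L^\infty(O)}\le C\|h\|_{L^p(O)}^{\frac p{p+2N}}\|h\|_{C^{1/2}(\overline O)}^{\frac{2N}{p+2N}}.
\end{equation}
Thus a function that is negligible in $L^1(O)$ and moderate in $C^{1/2}$ is negligible in $L^\infty(O)$. By scaling, this remains true on balls whose inverse radius is moderate.

\begin{lemma}\label{Lstab}
For $f\in L^\infty(Q_c)$, problem \eqref{P} has a unique local regular solution, which can be continued as long as $u$ is bounded. Suppose that it exists on $[0,T]$. If bounded controls $f_j$ converge to $f$ in $L^{N+3}(Q)$ and the initial data converge in $X$, then the corresponding solutions exist on $[0,T]$ for large $j$ and converge in $C([0,T];X)$.
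\end{lemma}

\begin{proof}
By \eqref{smooth}, the Duhamel map is a contraction on a ball of $C([0,\theta];X)$, with $\theta$ depending only on bounds for the data in $X$ and for $f$ in $L^{N+3}(Q)$. Its fixed point is Lipschitz in the data and in $f$. Finitely many such steps give the convergence. If $u$ is bounded, the second equation bounds $v$ in $C^1$, which gives the continuation criterion.
\end{proof}

The same argument gives local existence and the same continuation criterion for the auxiliary systems used below. The next lemma allows us to raise $v$ instantaneously inside $\Omega_c$.

\begin{lemma}[\bf Upward jumps]\label{Ljump}
Let finitely many times $t_i\in(0,T)$ divide $[0,T]$ into intervals, on each of which $(u,v)$ is a positive regular solution with bounded control $f$. Suppose that $u$ is continuous at each $t_i$ and that
$$v(t_i^+)-v(t_i^-)=h_i,\qquad 0\le h_i\in C_c^1(\Omega_c).$$
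Then there are bounded controls $f_j\ge f$ whose regular solutions exist on $[0,T]$ and satisfy $(u_j,v_j)(T)\to(u,v)(T)$ in $X$.
\end{lemma}

\begin{proof}
Add the source $h_i/\theta$ to the second equation on $(t_i-\theta,t_i)$. Its Duhamel integral is bounded in $C^1$ uniformly in $\theta$, so the solution exists and is bounded in $X$ on this interval when $\theta$ is small. At time $t_i$ this integral tends to $h_i$ in $C^1$ as $\theta\to0$, while the other Duhamel integrals are $O(\sqrt\theta)$. The new chemical concentration $\tilde v$ is positive, so the source amounts to adding $h_i/(\theta\tilde v)\ge0$ to $f$. Between these intervals we apply Lemma \ref{Lstab}.
\end{proof}

\begin{lemma}[\bf Control of the heat equation]\label{Lheat}
Consider $\partial_ty-\Delta y=g$ in $(0,1)\times\Omega$, with $\partial_\eta y|_\Gamma=0$ and controls $g\in C_c^\infty((0,1)\times\Omega_c)$.
\begin{enumerate}[\rm(i)]
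\item Every $y^0\in L^2(\Omega)$ can be steered to $y(1)=0$ with $\|g\|_{L^\infty}\le C(\Omega,\Omega_c)\|y^0\|_2$.
\item Every $\Phi_0\in C_c^\infty(\Omega)$ is a limit in $C^2(\Ob)$ of states $y(1)$ reached from $y(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be a ball with closure in $\Omega_c$. By the null controllability theorem of Fursikov and Imanuvilov \cite{FI}, there is a control supported in $[\frac13,\frac23]\times \overline B$, of $L^2$-norm at most $C\|y^0\|_2$, whose solution $y$ vanishes for $t\ge\frac23$. Let $\hat y=e^{t\Delta}y^0$. Take a smooth $\theta(t)$ equal to $1$ for $t\le\frac13$ and to $0$ for $t\ge\frac23$, and $\zeta\in C_c^\infty(\Omega_c)$ equal to $1$ near $\overline B$. Put $z=y-\theta\hat y$. Then $\theta\hat y+(1-\zeta)z$ goes from $y^0$ to $0$, and its control is
$$g=\zeta\theta'\hat y+2\nabla\zeta\cdot\nabla z+z\Delta\zeta .$$
Interior regularity gives (i). By (i) and linearity, every $e^{\Delta}y^0$ is reached from $0$. In particular, so are the partial sums of the eigenfunction expansion of $\Phi_0$, which converge in every Sobolev norm.
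\end{proof}

\begin{lemma}\label{Lland}
Let $O\subset\Omega$ be open and connected, let $B\subset O$ be an open ball with center $y$, and let $K\subset O\setminus\{y\}$ be a finite union of disjoint closed balls. There is a nonnegative $\Phi_0\in C_c^\infty(O)$ such that, for every smooth $\Phi$ close enough to $\Phi_0$ in $C^2(\Ob)$, the flow of $-\nabla\Phi$ converges uniformly on $K$ to a point of $B$.
\end{lemma}

\begin{proof}
Take a nonnegative $b\in C_c^\infty(B)$ equal to $|x-y|^2$ near a closed ball $B'$ centered at $y$. Since $N\ge2$, the set $O\setminus\{y\}$ is connected, and its compactly supported diffeomorphisms act transitively on finite tuples of distinct points. So one of them sends the centers of the balls of $K$ into the interior of $B'$. By first shrinking each ball towards its center, we obtain a compactly supported diffeomorphism $H$ of $O$ with $H(y)=y$ and $H(K)\subset B'$.

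Let $\Phi_0=b\circ H$ and $K'=H^{-1}(B')$. The field $-\nabla\Phi_0$ points strictly inwards on $\partial K'$, and the only critical point in $K'$ is a nondegenerate minimum lying in $B$. Both properties persist under small $C^2$ perturbations, and they imply that the minimum attracts the compact set $K'$ uniformly.
\end{proof}

\section{Injection of chemical at no cost}\label{S3}

In this section we prove Theorem \ref{T2}. By Lemma \ref{Lstab} and a diagonal argument, we may assume that $\bar f=f_1-f_2$ with $0\le f_1,f_2\in C_c^\infty(Q_c)$, and that $f_2=0$ if $\bar f\ge0$. We look for controls converging to $-f_2$. Put
$$g=f_1\bar v,\qquad\mu=1+\max g .$$
Since $q<q_*$, we may increase $p$ and $a$ so that $p>\max\{N,sq\}$ and $a>1+2/N$, keeping $1/a+1/q>1$. The last inequality says exactly that the interval
$$I=\Big(\frac{N+2}{N+2-2q},\ \frac{(N+2)(a-1)}{Na-N-2}\Big)$$
is nonempty. It lies to the right of $1+2/N$. We can therefore fix $\eps>0$ and an integer $d\ge1$ with
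\begin{equation}\label{par}
\eps p(3N^2+5N+1)<1,\qquad b:=1+\frac2N+\eps\Big(d+1+\frac1N\Big)\in I .
\end{equation}
We also fix an integer $n\ge2$ with $b(N+2-2q-Nq/n)>N+2$.

\subsection{Construction of the pulses}

Let
$$\ell=e^{-k},\qquad\Lambda=\ell^{-\eps},\qquad U=\Lambda^{3N^2+5N+1},\qquad\tau_0=\frac1{8N}.$$
For $0\le j\le d$ define masses $M_j$, lengths $\sigma_j$ and times $t_j$ by
$$M_j=\mu\ell^{N+2}\Lambda^{-jN}=\Lambda^{N+1}\sigma_j^N,\qquad t_j=\tau_0\sigma_j^2 .$$
Thus $\sigma_{j+1}=\sigma_j/\Lambda$ and $\sigma_0\le\ell^{1+2/N}$ for large $k$. The smallest length is $r:=\sigma_d=\mu^{1/N}\ell^b$.

We define a tree of \emph{nodes} in $\R^N$. The only node of generation $0$ is the origin. The children of a node $y$ of generation $j<d$ are the $2N$ points $y\pm\sigma_je_i$. Let $\mathcal N_j$ be the set of nodes of generation $j$.

Let $\mathcal G$ be the heat kernel of $\R^N$. Let $\gamma=\gamma_0^n$, where $\gamma_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
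$$\Sigma(t,x)=\sum_{j=0}^d\sum_{y\in\mathcal N_j}M_j\,\gamma\Big(\frac{t-t_j}{r^2}\Big)\mathcal G(t-t_j,x-y).$$
Note that children are switched on before their parents. Fix a smooth $\xi$ on $[0,1]\times\R^N$, with $0\le\xi\le1$, equal to $1$ near $(0,0)$ and supported in $\{t<\frac12,\ |x|<\frac18\}$. The \emph{pulse} is the smooth function $\xi(t/\ell^2,x/\ell)\Sigma(t,x)$ on the box $[0,\ell^2]\times[-\frac\ell2,\frac\ell2]^N$. We call $(0,\ell^2)\times B_{\ell/4}$ the \emph{core} of this box. The \emph{singular zone} of a node $y\in\mathcal N_j$, $j<d$, is
$$\{0\le t-t_j\le\Lambda^{-4}\sigma_j^2,\quad|x-y|\le\sigma_j/\Lambda\}.$$

Tile space-time by translates of the box. Select some of them, inside a fixed compact subset of $Q_c$, so that $\mu$ times the indicator of their union converges weakly$^*$ to $g$. To do this, group the boxes into blocks of parabolic size about $\sqrt\ell$, and select in each block a proportion close to the mean of $g/\mu$. Let $S$ be the translated pulse in each selected box, and $0$ elsewhere. By \emph{local time} we mean the time elapsed since the last multiple of $\ell^2$.

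\begin{lemma}\label{LS}
We have $(\partial_t-\Delta)S=H-g_\ell$, where $H\ge0$ and $g_\ell$ are supported in the selected boxes, and as $k\to\infty$
$$g_\ell\overset{*}{\rightharpoonup}g\ \hbox{ in }L^\infty(Q),\qquad S\to0\ \hbox{ in }L^a(Q),\qquad\frac H{1+S}\to0\ \hbox{ in }L^q(Q).$$
The gradient of $S$ is moderate. At local time $t$ it vanishes if $t\le r^2$, it is bounded by $C$ if $t\ge\Lambda^{-4}\ell^2$, and
\begin{equation}\label{gradS}
|\nabla S|\le C\Lambda^{3N+3}t^{-1/2}\quad\hbox{outside the singular zones.}
\end{equation}
\end{lemma}

\begin{proof}
In each selected box let $H=\xi(\partial_t-\Delta)\Sigma$, which is a sum of terms $\xi M_jr^{-2}\gamma'\mathcal G\ge0$. Then $g_\ell$ consists of the terms in which a derivative falls on the cutoff. On their support $\Sigma\le C\ell^2$ and $|\nabla\Sigma|\le C\ell$, so $g_\ell$ is bounded. Over one box, $\iint g_\ell=\iint H=(1+o(1))\mu\ell^{N+2}$. This gives the weak$^*$ convergence.

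There are at most $C\ell^{-N-2}$ boxes, and $\int_{r^2}^\infty\int_{\R^N}\mathcal G^a=Cr^{N+2-Na}$. Hence
$$\|S\|_{L^a(Q)}^a\le C\ell^{(N+2)(a-1)}r^{N+2-Na},$$
which tends to $0$ because $b\in I$. Since $\gamma'\le C\gamma^{1-1/n}$ and $\xi M_j\le1$,
$$\frac{\xi M_jr^{-2}\gamma'\mathcal G}{1+\xi M_j\gamma\mathcal G}\le Cr^{-2}\mathcal G^{1/n}1_{\{r^2\le t-t_j\le2r^2\}}.$$
Therefore $\|H/(1+S)\|_{L^q(Q)}^q\le C\ell^{-N-2}r^{N+2-2q-Nq/n}\to0$.

For the gradient we use $|\nabla\mathcal G(t,x)|\le C(|x|+\sqrt t)^{-N-1}$. If $t\ge2t_j$, a term of generation $j$ has gradient at most
$$CM_jt^{-(N+1)/2}\le C\Lambda^{N+1}t^{-1/2}.$$
For $t\ge\Lambda^{-4}\ell^2$ this case applies to every $j$, and the left side is at most $C\ell\Lambda^{2N+2}\le C$. If $t<2t_j$, the term vanishes when $j=d$. When $j<d$, its gradient outside its singular zone is at most $CM_j(\Lambda^{-2}\sigma_j)^{-N-1}=C\Lambda^{3N+3}/\sigma_j$. This proves \eqref{gradS}.
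\end{proof}

\subsection{A truncated problem and estimates independent of \texorpdfstring{$k$}{k}}

Let $K=1+\max\bar u$ and $u_K=\min\{u,K\}$. Consider
\begin{equation}\label{trunc}
\left\{\begin{array}{l}
\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\qquad v=w+S,\\[3pt]
\partial_tw-\Delta w=-u_K^sw-f_2w+g_\ell,
\end{array}\right.
\end{equation}
with Neumann conditions and $(u,w)(0)=(u^0,v^0)$. The second equation has bounded coefficients, so $\|w(t)\|_{C^1}\le C$. By Lemma \ref{Llin}, the solution exists on $[0,T]$. It coincides with $(\bar u,\bar v)$ on a fixed initial interval, so after that interval $u$ is moderate in $C^{1/2}$.

Let $[0,t_*]\subset[0,T]$ be the largest interval on which $u\le U$. The next three lemmas hold on this interval, for large $k$, with bounds independent of $t_*$.

\begin{lemma}\label{Lout}
Uniformly on $[0,t_*]$, we have $\|u-\bar u\|_p+\|w-\bar v\|_{C^1}\to0$. Outside the cores of the selected boxes, $u-\bar u\to0$ uniformly, and in particular $u\le K$ there.
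\end{lemma}

\begin{proof}
Write $u=y+E$, where
\begin{gather*}
E(t)=-\int_0^te^{(t-\tau)\Delta}\nabla\cdot(u\nabla S)\,d\tau,\\
y(t)=e^{t\Delta}u^0-\int_0^te^{(t-\tau)\Delta}\nabla\cdot(u\nabla w)\,d\tau .
\end{gather*}
Since $|y|\le CU$, also $|E|\le CU$. At local time $\tau$, the gradient of one pulse has $L^1$-norm at most $C\ell^{N+2}\sum_{t_j<\tau}(\tau-t_j)^{-1/2}$. Its integral over the box is therefore at most $C\ell^{N+3}$.

We apply \eqref{smooth} in $L^1$. Each time layer contains at most $C\ell^{-N}$ boxes. The last two layers contribute at most $CU\ell^2$ to $\|E(t)\|_1$, and a layer lying $i\ge2$ steps back contributes at most $CU\ell^3(i\ell^2)^{-1/2}$. Summing, $\|E(t)\|_1\le CU\ell$. By \eqref{par},
$$\|E(t)\|_p\le CU\ell^{1/p}\to0 .$$

If $(t,x)$ is outside the selected cores, its parabolic distance to the part of $\operatorname{supp}S$ before time $t$ is at least $\ell/8$. By \eqref{gauss}, a pulse at distance $\rho$ contributes at most $CU\ell^{N+3}\rho^{-N-1}$ to $|E(t,x)|$. A box has volume $\ell^{N+2}$, and $(|x|+\sqrt{|t|})^{-N-1}$ is locally integrable. Hence $|E(t,x)|\le CU\ell\to0$.

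Finally, let $\omega(t)=\|y-\bar u\|_\infty+\|w-\bar v\|_{C^1}$. The integral $\int_0^te^{(t-\tau)\Delta}(g_\ell-g)\,d\tau$ tends to $0$ in $C([0,T];C^1)$, by Lemma \ref{LS}, maximal regularity and compactness. Also $|u_K^s-\bar u^s|\le C(|y-\bar u|+|E|)$. We subtract the Duhamel formulas for $(\bar u,\bar v)$ and use \eqref{smooth} with $p>N$ for the terms containing $E$. This gives
$$\omega(t)\le o(1)+C\sup_{[0,t_*]}\|E\|_p+C\int_0^t(t-\tau)^{-1/2}\omega(\tau)\,d\tau .$$
The singular Gronwall lemma yields $\omega\to0$ uniformly.
\end{proof}

Fix a smooth, concave, nondecreasing function $\vartheta$ on $[0,\infty)$, equal to the identity near $0$ and constant on $[\frac1{10},\infty)$. The next lemma is the reason for the tree.

\begin{lemma}[\bf The children protect their parent]\label{Lshelter}
The density $u$ is negligible in every singular zone.
\end{lemma}

\begin{proof}
Let $y\in\mathcal N_j$ with $j<d$. In the coordinates of the box put $x=y+\sigma_jz$ and $t=\sigma_j^2\tau$, and consider $\tau_0/2\le\tau\le\tau_1:=\tau_0+\Lambda^{-4}$. The descendants of $y$ contribute to $S$ a function $\Lambda F_k(\tau,z)$, which is even in $z$. Because $M_{j+1}=\Lambda\sigma_j^N$, we have
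$$F_k\to F:=\sum_{i=1}^N\big(\mathcal G(\tau,z-e_i)+\mathcal G(\tau,z+e_i)\big)$$
in $C^2$ with respect to $z$, uniformly in $\tau$. A direct computation gives
$$D^2F(\tau,0)=\frac{1-2N\tau}{2\tau^2}\,\mathcal G(\tau,e_1)\,\mathrm{Id},$$
which is positive definite. So there are $r_0\in(0,1)$ and $c>0$ with $z\cdot\nabla F_k\ge2c|z|^2$ on $B_{r_0}$.

Generations below $j$ are not yet switched on. Apart from $y$ and its descendants, the other nodes lie at distance at least $\Lambda\sigma_j$ from $y$, so their contribution is negligible. The term of $y$ itself vanishes for $\tau\le\tau_0$, and it is negligible for $\tau\le\tau_1$ and $|z|\ge1/\Lambda$. Moreover $|\nabla_zw|\le C\sigma_j$. With $\theta=c\Lambda$ we conclude that
$$z\cdot\nabla_zv\ge2\theta|z|^2-|z|$$
in $[\tau_0/2,\tau_1]\times B_{r_0}$, outside the singular zone. On that set the function $\varphi=e^{-\theta|z|^2}$ satisfies
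$$\mathcal A\varphi:=\Delta_z\varphi+\nabla_zv\cdot\nabla_z\varphi\le(-2N\theta+2\theta|z|)\varphi\le-\theta\varphi .$$

We test the $u$-equation with $\varphi$ times a fixed cutoff $\zeta\in C_c^\infty(B_{r_0})$ equal to $1$ on $B_{r_0/2}$. The terms with derivatives of $\zeta$ are negligible. Thus, for $\tau\le\tau_0$,
$$\frac d{d\tau}\int u\zeta\varphi\,dz\le-\theta\int u\zeta\varphi\,dz+\hbox{negligible},$$
and $\int u\zeta\varphi\,dz$ is negligible at $\tau=\tau_0$.

For $\tau_0\le\tau\le\tau_1$ we use $\vartheta(\varphi)\le\varphi$ instead. This function is a positive constant on $B_{2/\Lambda}$. Elsewhere $\mathcal A\vartheta(\varphi)\le\vartheta'(\varphi)\mathcal A\varphi\le0$, by concavity. Hence $\int u\zeta\vartheta(\varphi)\,dz$ stays negligible, and so does the integral of $u$ over $B_{2/\Lambda}$. We conclude by \eqref{interp}.
\end{proof}

\begin{lemma}\label{Lclose}
We have $u\le CU/\Lambda$ on $[0,t_*]$. Consequently $t_*=T$.
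\end{lemma}

\begin{proof}
We work in one time layer, with local time $t$. By Lemma \ref{Lout}, $u\le K$ at $t=0$ and outside the cores. For $t\le r^2$ and for $t\ge\Lambda^{-4}\ell^2$ the drift is bounded, so by Lemma \ref{Llin} the maximum of $u$ at most doubles in each of these periods. It remains to bound $u(t,x)$ for $x$ in a core and $r^2\le t\le\Lambda^{-4}\ell^2$.

We first bound the mass near $x$. Let $R=\Lambda\sqrt t\le\ell/\Lambda$. Let $\mathcal N$ consist of $x$ and all nodes of the box, and put
$$\varphi(x')=\vartheta\Big(\sum_{y\in\mathcal N}\exp\big(-\sqrt{1+|x'-y|^2/R^2}\big)\Big).$$
Then $\varphi$ equals a fixed positive constant on every ball $B_R(y)$, $y\in\mathcal N$, and
$$\int\varphi\le CR^N,\qquad R|\nabla\varphi|+R^2|\Delta\varphi|\le C\varphi .$$
Outside these balls $\nabla S$ is negligible in the box up to time $t$, so $|\nabla v|\le C$ wherever $\nabla\varphi\ne0$. Near the lateral boundary of the box $\varphi$ is negligible, and we cut it off there. Testing the $u$-equation gives, on $[0,t]$,
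$$\frac d{dt'}\int u\varphi\le CR^{-2}\int u\varphi+\hbox{negligible}.$$
Therefore $\int_{B_R(x)}u(t')\le CR^N$ for all $t'\le t$.

By \eqref{gradS} and Lemma \ref{Lshelter}, $|u\nabla v|\le CU\Lambda^{3N+3}t^{-1/2}$ on $[t/2,t]\times\Omega$. We apply the Duhamel formula on $[t-\theta,t]$ with $\theta=\Lambda^{-6N-8}t$. By \eqref{gauss},
$$u(t,x)\le C\theta^{-N/2}R^N+1+C\sqrt\theta\,U\Lambda^{3N+3}t^{-1/2}\le C\Lambda^{N(3N+5)}+CU/\Lambda .$$
Since $\Lambda^{N(3N+5)}=U/\Lambda$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

By Lemmas \ref{Lout} and \ref{Lclose}, $w\ge c>0$ for large $k$, so $v\ge c(1+S)$. It follows from \eqref{trunc} that $(u,v)$ is a regular solution of \eqref{P} with the bounded control $f$ given by
$$f+f_2=\frac Hv+(u^s+f_2)\frac Sv+(u^s-u_K^s)\frac wv .$$
All three terms are nonnegative and supported in the selected boxes, hence in $Q_c$. The first tends to $0$ in $L^q(Q)$ by Lemma \ref{LS}. So do the other two, because $u^s$ and $u_K^s$ converge to $\bar u^s$ in $L^q(Q)$, the quotients $S/v$ and $w/v$ lie in $[0,1]$, and $S/v\to0$ in measure.

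The convergence of the states follows from Lemmas \ref{LS} and \ref{Lout}, since no selected box meets the time $T$. Finally, Lemma \ref{Lstab} lets us replace each $f$ by an element of $C_c^\infty(Q_c)$, which can be taken nonnegative if $f_2=0$. \qed

\section{Controllability of the cell density}\label{S4}

Fix a ball $B_*$ with closure in $\Omega_c$, and $\chi\in C_c^\infty(\Omega_c)$ with $0\le\chi\le1$ and $\chi=1$ on $B_*$. Our controls will contain the nonnegative term $\chi u^s$, which reduces the consumption rate to
$$a=(1-\chi)u^s .$$
Fix also a smooth, radial, nonincreasing function $\psi$ on $\R^N$ with $\{\psi=1\}=\overline B_1$ and $\psi=0$ outside $B_2$. We require that $\Delta\psi\ge0$ on $\{\psi\le c_0\}$ for some $c_0>0$. This holds if $\psi=e^{-1/(2-|x|)}$ for $|x|$ slightly less than $2$. Put
$$D=k^{3/2},$$
so that $e^{-cD}$ is negligible for each $c>0$.

\subsection{Gathering the population}

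\begin{lemma}\label{Lgather}
Suppose that $0\in B_*$. Let the initial data satisfy the Neumann conditions and range over a bounded subset of $C^3(\Ob)^2$, with $u^0>0$ and $v^0\ge c>0$. There is $L>1$ such that, for large $k$, an upward jump followed by a bounded nonnegative control of duration $L/k$ leads to a state $(u^1,v^1)$ for which
$$\|u^1\|_{C^{1/2}}+\|v^1\|_{C^1}\ \hbox{ is moderate},\qquad\sup_{|x|\ge2/k}u^1\ \hbox{ is negligible},$$
uniformly in the data.
\end{lemma}

\begin{proof}
\step{Step 1 (The wave of chemical).}
Let $\beta\in C_c^\infty(B_1)$ be radial, nonnegative and nonzero, and let $Y$ be the decaying solution of $Y-\Delta Y=\beta$ in $\R^N$. For $|x|\ge1$ it is a positive multiple of the fundamental solution, so it decays exponentially and $\partial_rY<0$ there. Let $\phi>0$ solve
$$k^2\phi-\Delta\phi=k^2\beta(kx)\ \hbox{ in }\Omega,\qquad\partial_\eta\phi|_\Gamma=0 .$$
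The difference $\phi-Y(k\,\cdot)$ solves the homogeneous equation with exponentially small Neumann data. Hence it is $O(e^{-ck})$ in $C^3(\Ob)$. It follows that
\begin{equation}\label{harn}
|\nabla\phi|\le C_1k\phi\quad\hbox{in }\Ob .
\end{equation}
Indeed, in $B_{2/k}$ we use the comparison with $Y$. Elsewhere we use the Harnack inequality and the gradient estimate for the Neumann problem at scale $1/k$. Integrating \eqref{harn} along paths from $0$, we find $L>1$ with $\phi\ge e^{-(L-1)k}$.

For $0\le t\le L/k$ put
$$V=k^4e^{k^2t}\phi,\qquad g=(\partial_t-\Delta)V=k^6e^{k^2t}\beta(kx)\ge0 .$$
We make the jump $\chi V(0)$, and then couple the $u$-equation with $\partial_tv-\Delta v=-av+g$. This corresponds to the control $f=\chi u^s+g/v\ge0$.

Let $R=\ln\frac{1+V}{1+V(0)}\ge0$. By \eqref{harn},
\begin{equation}\label{R}
|\partial_tR|+|\Delta R|+k|\nabla R|\le C_2k^2\min\{1,V\}\quad\hbox{for }|x|\ge1/k,
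\end{equation}
where $C_2$ depends only on $C_1$. Fix $\gamma\in(0,1]$ with $\gamma(C_2+2C_2^2+2C_1C_2)\le\frac18$. Fix $r>0$ with $B_{2r}\subset B_*$, and a constant $K\ge\max u^0$. We work on the largest time interval in $[0,L/k]$ on which the solution exists and
\begin{equation}\label{boot}
u\le2Ke^{-\gamma R}\quad\hbox{for }|x|\ge r .
\end{equation}
For $|x|\ge r$ we have $V(0)\le1$, so $u\le4K(1+V)^{-\gamma}$ there. In particular $0\le a\le C$ in $\Omega$.

\step{Step 2 (Estimates for $v$).}
Write $v=v_0+V-z$, where, with Neumann conditions,
\begin{align*}
\partial_tv_0-\Delta v_0&=-av_0,&v_0(0)&=v^0-(1-\chi)V(0),\\
\partial_tz-\Delta z&=a(V-z),&z(0)&=0 .
\end{align*}
The datum $v_0(0)$ is positive and bounded in $C^3$. So $v_0$ is positive, and $v_0$ and $\nabla v_0$ are bounded in parabolic H\"older norms. The comparison principle gives $e^{-Ct}V\le V-z\le V$, hence $0\le z\le CV/k$.

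We now use local estimates on backward parabolic cylinders of radius $1/k$, intersected with the space-time domain and rescaled to unit size. By \eqref{harn}, $V$ is comparable to a constant on each of them. The local $L^p$ estimate bounds $z$ and its gradient in the rescaled H\"older norms by $CV/k$. Thus
\begin{equation}\label{v1}
|\nabla z|\le CV,\qquad|\nabla v|\le2C_1kV+C .
\end{equation}
On a cylinder meeting $\operatorname{supp}(1-\chi)$, the rescaled density solves the heat equation with the divergence of $-k^{-1}u\nabla v=O(1+V)$ on the right side. Its parabolic H\"older norm of exponent $\frac12$ is therefore at most $C(1+V)$. We interpolate with $u\le C(1+V)^{-\gamma}$. For the exponent $\alpha=\gamma/4$, the rescaled norm is at most
$$C(1+V)^{2\alpha-\gamma(1-2\alpha)}\le C .$$
Hence $a$ has bounded $\alpha$-H\"older norm on every rescaled cylinder, and norm at most $Ck^{1/4}$ in the original variables. The local Schauder estimate for $z$ gives $|D^2z|\le CkV$, and the global one for $v_0$ gives $|D^2v_0|\le Ck^{1/4}$. Consequently
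\begin{equation}\label{v2}
\Delta v\ge\tfrac12k^2V-Ck^{1/4}\quad\hbox{for }|x|\ge1/k .
\end{equation}
On the annulus $1\le k|x|\le2$ we have $V\ge ck^4$ and $\partial_rV\le-ckV$. So $\partial_rv<0$ there, by \eqref{v1}.

\step{Step 3 (A barrier).}
Let $P=D\psi(kx)$ and
$$\hat u=Ke^\Theta,\qquad\Theta=\theta(t)+P-\gamma R,\qquad\theta(t)=k^{1/2}t-\tfrac12D\,(kt-L+1)_+ .$$
For $\mathcal Ly=\partial_ty-\Delta y+\nabla\cdot(y\nabla v)$ we have
$$\mathcal L\hat u/\hat u=\partial_t\Theta-\Delta\Theta-|\nabla\Theta|^2+\nabla v\cdot\nabla\Theta+\Delta v .$$
Consider the region $|x|\ge1/k$, and use $|\nabla\Theta|^2\le2|\nabla P|^2+2\gamma^2|\nabla R|^2$. By \eqref{R}, \eqref{v1} and the choice of $\gamma$, the terms containing $R$ are at most $\frac18k^2V+CkV$ in absolute value. The terms containing $P$ are supported in the annulus, where $\nabla v\cdot\nabla P\ge0$ and $|\Delta P|+2|\nabla P|^2\le Ck^5\le CkV$. With \eqref{v2} we obtain
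$$\mathcal L\hat u/\hat u\ge\theta'+\tfrac14k^2V-Ck^{1/4}\ge0 .$$
For the last inequality, note that $\theta'=k^{1/2}$ when $kt<L-1$. At later times $\theta'\ge-k^{5/2}$ and $V\ge k^4$ in all of $\Omega$.

We have $\hat u(0)\ge u^0$ and $\partial_\eta\hat u|_\Gamma=0$. By \eqref{v1} and Lemma \ref{Llin}, $u$ is moderate in $C^{1/2}(\Ob)$. On $|x|=1/k$ we have $\hat u\ge Ke^{D/2-Ck}$, which exceeds any moderate quantity. By comparison, $u\le\hat u$ for $|x|\ge1/k$.

For $|x|\ge r$ this gives $u\le Ke^{L/\sqrt k}e^{-\gamma R}$, which improves \eqref{boot}. So the solution exists and satisfies all these estimates up to time $L/k$. At that time $u\le2Ke^{-D/2}$ for $|x|\ge2/k$.
\end{proof}

\subsection{Rearranging and releasing the population}

We write $\mathcal F_\#\rho$ for the image of a density $\rho$ under a diffeomorphism $\mathcal F$, and $f_-=\max\{-f,0\}$.

\begin{proposition}\label{Pmain}
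Let $0<T_1<T$, and suppose that the uncontrolled solution is regular on $[0,T-T_1]$. Let $g\in C_c^\infty((0,T_1)\times\Omega_c)$ be such that the solution of
\begin{equation}\label{W}
\partial_tW-\Delta W=g,\qquad\partial_\eta W|_\Gamma=0,\qquad W(0)=\chi
\end{equation}
is positive on $(0,T_1]\times\Ob$. Let $0\le h\in C_c^\infty(\Omega_c)$, put $\Phi=W(T_1)+h$, and let $\mathcal F_\tau$ be the flow of $\nabla\Phi$ on $\Ob$. Let $0\le u_d\in C_c^\infty(\Omega)$ have mass $m$, and suppose that, as $\tau\to\infty$, $\mathcal F_{-\tau}$ converges uniformly on $\operatorname{supp}u_d$ to a point of $B_*$.

Then, for all $1\le p<\infty$, $1\le q<N$ and $\eps>0$, there is a bounded control whose regular solution exists on $[0,T]$ and satisfies
$$\|u(T)-u_d\|_p<\eps,\qquad\|f_-\|_{L^q(Q)}<\|g/W\|_{L^q}+\eps .$$
\end{proposition}

\begin{proof}
By Lemma \ref{Ljump} we may use upward jumps. We place the origin at the limit point of $\mathcal F_{-\tau}$. Let $\delta>0$ be small, with $B_{3\delta}\subset B_*$; its size is fixed in Step 4, in terms of $W$, $q$ and $\eps$. Put
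$$\zeta(x)=\psi(x/\delta),\qquad\kappa(t)=W(t,0)-(1+2\max|\nabla W|)\delta .$$
Then, with constants independent of $\delta$,
\begin{equation}\label{kappa}
\kappa\ge c>0,\qquad\delta\le W-\kappa\le C\delta\quad\hbox{in }[0,T_1]\times B_{2\delta}.
\end{equation}
Choose $\tau_*$ so that $(\mathcal F_{-\tau_*})_\#u_d$ is supported in $B:=B_{\delta/4}$. Mixing it with a small proportion of $m1_B/|B|$, we obtain a density $\rho_*$ of mass $m$, smooth and positive on $\overline B$ and zero outside, such that
\begin{equation}\label{rhostar}
\|(\mathcal F_{\tau_*})_\#\rho_*-u_d\|_p<\eps/2 .
\end{equation}

\step{Step 1 (A moving trap).}
Let $P_0=D\psi(kx/2)$ and
$$Z=\int_{B_{10/k}}e^{P_0}=(1+o(1))e^D|B_{2/k}| .$$
We define $\Psi\in C_c^\infty((T_1/2,T_1)\times B_{3\delta/4})$ in two consecutive stages.

In the first stage $\Psi=\ln(k\delta/8)\,\theta(t)\Psi_0(x)$. Here $\theta\ge0$ has integral $1$ and $\Psi_0=|x|^2/2$ on $B_{\delta/2}$, and both are independent of $k$. The flow of $\nabla\Psi$ dilates $B_{4/k}$ onto $B_{\delta/2}$.

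The second stage does not depend on $k$ and follows Moser \cite{Mo}. Join $m/|B|$ to $\rho_*$ by a smooth path $\bar\rho(t)$ of convex combinations, constant near its ends. Solve
$$-\nabla\cdot(\bar\rho\nabla\Psi)=\partial_t\bar\rho\ \hbox{ in }B,\qquad\partial_\eta\Psi|_{\partial B}=0,\qquad\int_B\Psi=0,$$
and extend $\Psi$ smoothly with compact support. Its gradient flow preserves $B$ and carries $m1_B/|B|$ to $\rho_*$.

Now let $\rho$ solve $\partial_t\rho+\nabla\cdot(\rho\nabla\Psi)=0$ with $\rho(0)=me^{P_0}/Z$, and put $P=\ln(Z\rho/m)+\Psi$. Then
\begin{equation}\label{FP}
\partial_t\rho-\Delta\rho=-\nabla\cdot(\rho\nabla P).
\end{equation}
We have $P=P_0$ for $t\le T_1/2$. Outside $B_{3\delta/4}$ we have $P=0$ and $\rho=m/Z$, which is negligible. The first stage is the flow of a fixed field for a time $O(\ln k)$. Hence $P$ and its derivatives up to order two are $O(k^C)$.

After the first stage, $\rho$ is negligible outside $B_{\delta/2}$, and inside it equals
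$$(1+o(1))\,m|B|^{-1}e^{D(\psi(4x/\delta)-1)} .$$
This converges boundedly a.e.\ to $m1_B/|B|$. Let $\tilde\rho=\zeta_1\rho$, where $\zeta_1\in C_c^\infty(B_\delta)$ is nonnegative and equal to $1$ on $B_{3\delta/4}$. We conclude that
\begin{equation}\label{rhok}
\|\tilde\rho(T_1)\|_\infty\le C,\qquad\|\tilde\rho(T_1)\|_{C^2}\le Ck^C,\qquad\tilde\rho(T_1)\to\rho_*\ \hbox{ in }L^p(\Omega).
\end{equation}

\step{Step 2 (The trajectory).}
The uncontrolled states at times in $[(T-T_1)/2,T-T_1]$ form a set of data to which Lemma \ref{Lgather} applies. We can therefore fix $n\ge1$ so that, for all these data, $A=e^{nk}$ satisfies $\|v^1\|_{C^1}\le A^{1/4}$. The trajectory has four phases:
\begin{enumerate}[(1)]
\item no control, for a time $T-T_1-L/k-\tau_*/A$;
\item gathering as in Lemma \ref{Lgather}, for a time $L/k$, ending at $(u^1,v^1)$;
\item trapping, for a time $T_1$;
\item release, for a time $\tau_*/A$.
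\end{enumerate}
We restart the clock in each phase. In phase (3) we couple the $u$-equation with
\begin{equation}\label{hold}
\begin{gathered}
v=(1-\zeta)w+\zeta A\kappa+P,\\
\partial_tw-\Delta w=-aw+Ag,\qquad\partial_\eta w|_\Gamma=0,\qquad w(0)=A\chi+v^1 .
\end{gathered}
\end{equation}
This phase begins with an upward jump, since
$$v(0)-v^1=(1-\zeta)A\chi+\zeta(A\kappa(0)-v^1)+P_0\ge0 .$$
Observe that $\nabla v=\nabla P$ in $B_\delta$.

\step{Step 3 (The cells follow the trap).}
Initially $a$ is negligible. We work on the largest interval in $[0,T_1]$ on which $a\le1$. There $v$ is moderate in $C^1$, and so $u$ is moderate in $C^{1/2}$. For $t\le T_1/2$,
$$\frac d{dt}\int_\Omega ue^{-P_0}=-\int_\Omega ue^{-P_0}\Delta P_0\le Cmk^2De^{-c_0D}.$$
The integral on the left is negligible at $t=0$, by Lemma \ref{Lgather}. So it stays negligible, and so does the mass of $u$ outside $B_{4/k}$.

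In $B_\delta\setminus\overline B_{4/k}$ the density solves the heat equation for $t\le T_1/2$. By interior estimates, $u$ and $\nabla u$ are negligible for $5\le k|x|\le10$ and $T_1/4\le t\le T_1/2$. During that time $\psi(kx/5)u$ therefore solves
$$\partial_ty=\nabla\cdot(\nabla y-y\nabla P_0)\quad\hbox{in }B_{10/k},$$
with zero flux, up to a negligible source. The semigroup of this equation is a contraction in $L^1$, with invariant probability density $\pi=e^{P_0}/Z$, and it is self-adjoint in $L^2(\pi^{-1}dx)$.

Its spectral gap is at least $ck^2$. Indeed, if $\bar y$ is the mean of $y$ on $B_{2/k}$, then
$$\int_{B_r}|y-\bar y|^2\le Ck^{-2}\int_{B_r}|\nabla y|^2,\qquad 2/k\le r\le10/k .$$
The nonempty superlevel sets of $\pi$ are such balls. Integrating over the levels gives the same inequality with weight $\pi$.

At time $T_1/4$, the norm of $\psi(kx/5)u$ in $L^2(\pi^{-1}dx)$ is at most $e^D$, and its mass differs negligibly from $m$. Since $e^{D-ck^2}$ is negligible, $u(T_1/2)-\tilde\rho(T_1/2)$ is negligible in $L^1(\Omega)$.

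By \eqref{FP}, $\tilde\rho$ solves the same linear equation as $u$, with the negligible source $-(m/Z)\Delta\zeta_1$. By $L^1$ contraction, $u-\tilde\rho$ stays negligible in $L^1(\Omega)$ for $t\ge T_1/2$. Thus the mass of $u$ outside $B_\delta$ is negligible at all times. By \eqref{interp}, $a$ is negligible. Hence the interval considered is all of $[0,T_1]$. Using \eqref{interp} again, and comparing \eqref{hold} with \eqref{W}, we get
\begin{equation}\label{endhold}
\|u(T_1)-\tilde\rho(T_1)\|_\infty\ \hbox{ is negligible},\qquad\sup_t\|w-AW\|_{C^1}\le CA^{1/4}.
\end{equation}

\step{Step 4 (The cost).}
The function $w$ is positive. Before $g$ is switched on this follows from the maximum principle, and afterwards from \eqref{endhold}. By \eqref{kappa} and \eqref{endhold}, for large $k$,
\begin{equation}\label{gap}
A\delta/2\le w-A\kappa\le CA\delta,\qquad v\ge cA\quad\hbox{in }B_{2\delta}.
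\end{equation}
Outside $B_{2\delta}$ we have $v=w$. The control in phase (3) is determined by $fv=(\partial_t-\Delta)v+u^sv$. Since $a=0$ on $B_{2\delta}$, this gives
$$fv=\chi u^sv+(1-\zeta)Ag+\big[2\nabla\zeta\cdot\nabla w+(w-A\kappa)\Delta\zeta+A\zeta\kappa'+(\partial_t-\Delta)P\big].$$
So $f$ is bounded and supported in $\Omega_c$. For large $k$ the bracket is at most $CA\delta^{-1}1_{B_{2\delta}}$ in absolute value, with $C$ independent of $\delta$. Also $v\ge(1-\zeta)w$. Therefore
$$\limsup_{k\to\infty}\|f_-\|_{L^q}\le\|g/W\|_{L^q}+C\delta^{N/q-1}.$$
As $q<N$, we can fix $\delta$ so that the last term is less than $\eps$. In the other phases $f\ge0$.

\step{Step 5 (Release).}
We jump from $v(T_1)$ to $w(T_1)+Ah$. The jump is $\zeta(w-A\kappa)-P+Ah$, which is nonnegative by \eqref{gap}, because $P=O(k^C)$ and $\zeta=1$ on $\operatorname{supp}P$. From then on $f=0$. Put $\nu=1/A$, $\tau=At$ and $v=A(\Phi+z)$. By \eqref{endhold}, $\|z(0)\|_{C^1}\le C\nu^{3/4}$.

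Let $\varrho(\tau)=(\mathcal F_\tau)_\#\tilde\rho(T_1)$ for $0\le\tau\le\tau_*$. It has compact support in $\Omega$, it is bounded, and it is $O(k^C)$ in $C^2$. The error $e=u-\varrho$ and $z$ satisfy, with zero flux on $\Gamma$,
\begin{align}
\partial_\tau e+\nabla\cdot(e\nabla\Phi)-\nu\Delta e&=\nabla\cdot(\nu\nabla\varrho-u\nabla z),\label{e}\\
\partial_\tau z-\nu\Delta z&=\nu(\Delta\Phi-\varrho^s\Phi)-\nu(u^s-\varrho^s)\Phi-\nu u^sz .\label{z}
\end{align}
We work on the largest interval in $[0,\tau_*]$ on which $\|e\|_\infty\le1$. There $u\le C$, $\|z\|_\infty\le C\nu^{3/4}$ and $|\nabla v|\le CA$. By Lemma \ref{Llin}, $\|e\|_{C^{1/2}}\le C\nu^{-n_1}$ for some $n_1\ge1$. Fix $r>8Nn_1$, and put $\omega(\tau)=\sup_{[0,\tau]}\|e\|_r$.

In the Duhamel formula for \eqref{z}, we use the $W^{1,r}$ bound of the semigroup for $z(0)$ and for the first term on the right, and \eqref{smooth} for the other two. This gives
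$$\|\nabla z(\tau)\|_r\le C\nu^{3/4}+C\nu k^C+C\nu^{1/2}\big(\omega(\tau)+\nu^{3/4}\big)\le C\nu^{1/2}\big(\nu^{1/4}+\omega(\tau)\big).$$
Next we test \eqref{e} with $|e|^{r-2}e$ and absorb the gradient of $e$ in the diffusion term. We obtain
$$\frac d{d\tau}\|e\|_r^2\le C\|e\|_r^2+C\nu^{-1}\|\nu\nabla\varrho-u\nabla z\|_r^2\le C\omega^2+C\nu^{1/2}.$$
Since $e(0)$ is negligible, Gronwall's lemma gives $\omega\le C\nu^{1/4}$. By \eqref{interp},
$$\|e\|_\infty\le C\nu^{(r/4-2Nn_1)/(r+2N)}\to0 .$$
So the solution exists up to $\tau_*$, which corresponds to the final time $T$. By \eqref{rhok}, $u(T)\to(\mathcal F_{\tau_*})_\#\rho_*$ in $L^p(\Omega)$ as $k\to\infty$. Together with \eqref{rhostar}, this finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Let $O=\Omega$ in case (a) and $O=\Omega_c$ in case (b). By Vitali's covering theorem and density, we may assume that $u_d$ is smooth and supported in a finite union $K$ of disjoint closed balls in $O$ that misses the center of $B_*$. Let $\Phi_0$ be given by Lemma \ref{Lland} with $B=B_*$. Choose a positive $T_1\in(T-1,T)$ so that the uncontrolled solution is regular on $[0,T-T_1]$.

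In case (b), take $g=0$ and $h=\lambda\Phi_0$. Then $\Phi/\lambda\to\Phi_0$ in $C^2$ as $\lambda\to\infty$. So the hypotheses of Proposition \ref{Pmain} hold for large $\lambda$.

In case (a), take $h=0$, assume $T\ge4$, and let $\bar\chi>0$ be the mean of $\chi$. Let $g=0$ up to time $T_1-2$, so that $\|W(T_1-2)-\bar\chi\|_\infty\le Ce^{-\lambda_1T}$. On the next unit interval, use Lemma \ref{Lheat}(i) to reach $W(T_1-1)=\bar\chi$. By Lemma \ref{Lheat}(ii), some control steers $0$ to a function $\Phi_1$ that is as close to $\Phi_0$ as Lemma \ref{Lland} requires. On the last unit interval use $\lambda$ times that control, with $\lambda>0$ small. Then $\Phi=\bar\chi+\lambda\Phi_1$ has the same gradient lines as $\Phi_1$, and
$$|g|+|W-\bar\chi|\le Ce^{-\lambda_1T}\quad\hbox{on }[T_1-2,T_1]\times\Ob,$$
with $C$ depending only on $\Omega$ and $\Omega_c$. Choose $T_0\ge4$ with $Ce^{-\lambda_1T_0}\le\bar\chi/2$. For $T\ge T_0$ the function $W$ is then positive for $t>0$, and $\|g/W\|_{L^q}\le\frac12C_0e^{-\lambda_1T}$ with $C_0=C_0(\Omega,\Omega_c)$.

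In both cases we apply Proposition \ref{Pmain}, which is possible because $q<q_*\le N$. It gives a regular solution ending arbitrarily close to $u_d$, for which $\|f_-\|_{L^q(Q)}$ exceeds $\|g/W\|_{L^q}$ by as little as we wish. Theorem \ref{T2}, applied to this solution, gives controls in $C_c^\infty(Q_c)$ that converge to $-f_-$ in $L^q(Q)$ and whose final states converge to its final state. \qed

\section{The critical exponent and nonexistence of optimal controls}\label{S5}

\subsection{Proof of Theorem \ref{T3}}

It is enough to treat $q=q_*$ and, by Lemma \ref{Lstab}, $f\in C_c^\infty(Q_c)$. We follow the energy method of \cite{VG,GV}, without using an $L^\infty$ bound for $v$.

Let $r\ge2$ and $y=v^{r/2}$. Testing the $v$-equation with $rv^{r-1}$ and using the Gagliardo--Nirenberg inequality gives
$$\frac d{dt}\|y\|_2^2+2\|\nabla y\|_2^2\le r\int_\Omega|f|y^2\le C\|f\|_{q_*}\|y\|_2^{\frac4{N+2}}\|y\|_{H^1}^{\frac{2N}{N+2}}.$$
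By Young's inequality, $\frac d{dt}\|y\|_2^2\le C(1+\|f\|_{q_*}^{q_*})\|y\|_2^2$. This bounds $\|v(t)\|_r$ for every finite $r$. Since $q_*>2$, H\"older's inequality then bounds $\iint_Qf^2v$.

Let $z=\sqrt v$ and $\mathcal E=\int_\Omega F_s(u)+2\int_\Omega|\nabla z|^2$. We have $F_s''(u)=su^{s-2}$ and
$$\partial_tz=\Delta z+\frac{|\nabla z|^2}z+\frac12(f-u^s)z .$$
When we differentiate $\mathcal E$, the two terms $\int_\Omega\nabla u^s\cdot\nabla v$ cancel, and
\begin{equation}\label{en}
\mathcal E'+4\int_\Omega\Delta z\Big(\Delta z+\frac{|\nabla z|^2}z\Big)\le-2\int_\Omega fz\Delta z .
\end{equation}
We recall the known treatment of the integral on the left \cite{Wi,VG}. Put $R=\nabla z\otimes\nabla z/z$ and $B=D^2z-R$. The identity $\int_\Omega\nabla\cdot(|R|\nabla z)=0$ and Bochner's formula give
\begin{gather*}
2\int_\Omega|R|^2=-\int_\Omega\big(|R|\operatorname{tr}B+2B:R\big),\\
\int_\Omega\Delta z\,(\Delta z+|R|)=\int_\Omega|B|^2-\frac12\int_\Gamma\partial_\eta|\nabla z|^2 .
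\end{gather*}
The first identity implies $\|D^2z\|_2\le C\|B\|_2$. On $\Gamma$ one has $\partial_\eta|\nabla z|^2\le C|\nabla z|^2$ by \cite[Lemma 4.2]{MS}. By the trace inequality, the integral on the left of \eqref{en} is therefore at least $c\|D^2z\|_2^2-C\|\nabla z\|_2^2$. Hence
$$\mathcal E'\le C\mathcal E+C\int_\Omega f^2v,$$
and $\mathcal E$ is bounded.

By Fatou's lemma, every $L^1$ limit of final densities also satisfies $\int_\Omega F_s(u)\le C$. There are smooth densities of mass $m$, supported in $\Omega_c$, that violate this bound. They cannot be approached with $\|f\|_{L^q(Q)}\le M$, which proves the last assertion. \qed

\subsection{Proof of Corollaries \ref{C1} and \ref{C2}}

The infima in Corollary \ref{C1} vanish by Theorem \ref{T1}(b) and Theorem \ref{T2}, respectively. A minimizer would therefore have $f=0$ and would coincide with the target. In case (ii) this is impossible, because
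$$\partial_tv_d-\Delta v_d+u_d^sv_d=\bar fv_d\ne0 .$$

For Corollary \ref{C2}, take a countable family of smooth densities of mass $m$, supported in $\Omega_c$, that is weak$^*$ dense among the nonnegative measures of mass $m$ on $\overline{\Omega_c}$. Let $(\rho_j)_{j\ge1}$ list each member infinitely often, and put $t_j=(1-2^{-j})T$. Apply Theorem \ref{T1}(b) successively on the intervals $[t_{j-1},t_j]$, with target $\rho_j$, with $p=1$, and with $2^{-j}\eps$ in place of $\eps$. Each final state satisfies \eqref{data}, so the induction can continue. The concatenated control is smooth for $t<T$ and has $L^q$-norm less than $\eps$. Since $\|u(t_j)-\rho_j\|_1\to0$, every measure of the stated kind is the limit of a subsequence of $u(t_j)$. \qed

\end{document}
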